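\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{h}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\reals}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\opt}{\mathrm{opt}}

\title{Noise-tolerant learning of polynomial separators\\ with nearly optimal error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm that learns polynomial threshold functions of any fixed degree $k$ to error $O(\eta\log^{4k}(1/\eta))$ when an adversary corrupts an $\eta$ fraction of the examples. It works under the Gaussian distribution and under the uniform distribution on the Boolean hypercube. The error is optimal up to the logarithmic factor. For $k\ge2$, the best previous bound in the Gaussian case was $\eta^{1-c}$ for any constant $c>0$, and on the hypercube no dimension-free bound polynomial in $\eta$ was known.

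Both results follow from a theorem that makes no assumption on the data distribution: error of this order can be achieved under every distribution, if the classifier may abstain on a set of small Gaussian or uniform measure. This also gives a testable learner. The proof rests on a new structural result. Any distribution with density at most $\Gamma$ relative to one of these two measures admits a single rescaling that makes low-degree polynomials well spread, up to a factor polylogarithmic in $\Gamma$ and independent of the dimension.
\end{abstract}

\noindent{\bf Keywords:} polynomial threshold functions, nasty noise, agnostic learning, localization, testable learning, hypercontractivity.

\section{Introduction}

Localization is a principal tool for learning linear separators efficiently. The learner concentrates on the examples near its current decision boundary, and uses the fact that the data remain well behaved there. Balcan and Long (2013), building on Balcan, Broder and Zhang (2007), developed this method for log-concave distributions. They pointed to the lack of efficient algorithms that reach error close to the noise rate, and they asked whether their analysis could be carried over to arbitrary distributions and richer concept classes. For homogeneous linear separators, Awasthi, Balcan and Long (2017) then used localization to reach error $O(\eta)$ in polynomial time under adversarial noise of rate $\eta$.

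In this work we treat the noise-tolerant problem for polynomial separators $\sign(p(x))$, also called polynomial threshold functions, of any fixed degree $k$. The usual localization argument breaks down here. A neighborhood of a polynomial boundary can have singularities and many components, and a second polynomial can be negligible on almost all of it and huge on the rest. On the hypercube there is the further difficulty that polynomials are not anti-concentrated. We overcome both difficulties with one argument, and obtain error $O(\eta\log^{4k}(1/\eta))$ in polynomial time. Error $\Omega(\eta)$ is unavoidable for any algorithm (Bshouty, Eiron and Kushilevitz, 2002).

\smallskip
\noindent{\bf Gaussian data}~
We work in the nasty noise model, where the adversary inspects the sample and replaces an $\eta$ fraction of it by arbitrary labeled points. Diakonikolas, Kane and Stewart (2018) obtained error $\eta^{\Omega(1/k)}$ in this model. Diakonikolas et al.\ (2024) improved this to $O_{c,k}(\eta^{1-c})$ for every constant $c>0$, through an algebraic decomposition of the polynomials that define the localized region. We replace the factor $\eta^{-c}$ by $\log^{4k}(1/\eta)$. Our proof uses nothing about the shape of the localized region.

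\smallskip
\noindent{\bf The hypercube}~
On $\{\pm1\}^d$ even the linear case was settled only recently. Chandrasekaran et al.\ (2025) obtained error $\eta^{\Omega(1)}$ for halfspaces. The preprint arXiv:2612.31815 obtained error within logarithmic factors of $\eta$, with the bound $O(\eta\log^5(1/\eta))$ for label noise. For $k\ge2$, the best dimension-free guarantee in polynomial time that we know of is due to Diakonikolas and Kane (2019). It tends to zero with $\eta$, but has no polynomial rate. We obtain the same bound as in the Gaussian case for every $k$. For $k=1$ this is $O(\eta\log^4(1/\eta))$.

\smallskip
\noindent{\bf Arbitrary distributions}~
Let $\mu$ be the Gaussian or the uniform measure. Our main result, Theorem~\ref{t:main}, allows the data to come from any distribution $D$. The learner outputs a classifier that abstains on a set of $\mu$-measure at most $\zeta$, and that makes a wrong prediction with $D$-probability
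\[
O\Big(\eta\log^{4k}\frac1{\eta\zeta}\Big).
\]
Taking $D=\mu$ and $\zeta=\eta$ gives the two results above. We can also learn under any unknown distribution with bounded density relative to $\mu$, and the error depends only polylogarithmically on the bound (Section~\ref{s:more}). Since the abstention rate can be measured, we get a testable learner in the sense of Rubinfeld and Vasilyan (2023) as well (Section~\ref{s:agnostic}). Polynomial-time testable learning with nearly optimal error was recently achieved for general halfspaces by Diakonikolas, Kane and Ma (2026).

\smallskip
\noindent{\bf Techniques}~
An adversary defeats moment-based methods when the target polynomial has most of its energy on a small part of the localized region, because that part can be corrupted entirely. We would like to scale such parts down. However, different polynomials might concentrate on different parts, and together these might cover the region.

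We show that all polynomials concentrate on essentially the same part, and that it can be found. We draw unlabeled points from $\mu$ in correlated batches, which we call sections. The points of a section are nearly pairwise independent, so a point where a polynomial is unusually large also stands out within its section. A section lies in a subspace of polylogarithmic dimension, so few of its points can stand out, even when all polynomials are considered at once. A determinant argument inside the sections turns this into an efficient rescaling procedure (Theorem~\ref{t:rescale}).

The points in the sections have no labels. To connect them with the data, we train a predictor to distinguish three classes: positive examples, negative examples, and points drawn from $\mu$. As long as the predictor is unsure of the label on a region of mass well above $\eta$, the rescaled moments on this region yield a test that improves it.

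\smallskip
We credit the sources of these tools and discuss other work in Appendix~\ref{a:related}.

\section{Preliminaries and Notation}

The instance space $X$ and the {\em reference measure} $\mu$ are either $\{\pm1\}^d$ with the uniform distribution, or $\reals^d$ with the standard Gaussian. The degree $k\ge1$ is fixed, and implied constants may depend on it. Let $\cP_j$ be the space of polynomial functions on $X$ of degree at most $j$, with the norm $\|g\|^2=\E_\mu g^2$. Let $N=\dim\cP_{2k}\le(d+1)^{2k}$, and let $\phi(x)\in\reals^N$ list the values at $x$ of the orthonormal Fourier or Hermite basis of $\cP_{2k}$. We identify quadratic forms on $\cP_{2k}$ with their matrices in this basis.

The target is $\sign(p)$ for an unknown $p\in\cP_k$, with $\sign(0)=1$. A {\em clean sample} consists of independent points from a distribution $D$ on $X$, labeled by the target. An {\em $\eta$-corrupted sample} is obtained from a clean one by replacing at most an $\eta$ fraction of the examples arbitrarily. Running time counts real arithmetic operations, square roots, comparisons, and draws of random bits and Gaussians.

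A {\em program} is a straight-line program with real constants, the operations $+,-,\times,/$ (with $a/0=0$), and the gate $a\mapsto\one\{a>0\}$. The {\em size} of a function or a set is the number of gates needed to compute it or its indicator.

We use the following known facts. Parts (a) and (b) are in O'Donnell (2014, Chapters 9--11), part (c) is due to Carbery and Wright (2001), and part (d) is the standard weight bound for threshold functions (Muroga, 1971).

\begin{lemma}\label{l:facts}
\begin{enumerate}
\item[(a)] Let $x,x'\sim\mu$ be $\gamma$-correlated. That is, the pairs $(x_i,x_i')$ are independent, satisfy $\E x_ix_i'=\gamma$, and in the Gaussian case are jointly Gaussian. Then $\E[F(x)F(x')]\le\|F\|_{L^{1+|\gamma|}(\mu)}^2$ for all $F\ge0$.
\item[(b)] If $p\in\cP_k$, then $\|p^2\|^2\le9^k\|p\|^4$.
\item[(c)] In the Gaussian case, if $p\in\cP_k$ and $\|p\|=1$, then $\mu(|p|<\tau)=O(\tau^{1/k})$.
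\item[(d)] On the hypercube, every target is the sign of some $p\in\cP_k$ with $\|p\|=1$ and $|p(x)|\ge e^{-O(N\log N)}$ for all $x$.
\end{enumerate}
\end{lemma}

\noindent{\bf Parameters}~
The inputs are a noise rate $\eta$, an abstention rate $\zeta$ and a confidence parameter $\delta$, all in $(0,1/2)$. Put $\Gamma=1/(\eta\zeta)$ and $C=10^4$. For an integer $s\ge2$ let
\[
m=\lceil288\ln^2s\rceil,\qquad R=(m+1)^{2k},\qquad K_1=4000R,\qquad K=4CK_1 .
\]
Fix $s$ to be the least such integer with $s\ge4\Gamma K_1$. It exists because $K_1$ is polylogarithmic in $s$. Moreover $\ln s=O(\ln\Gamma)$, so
\begin{equation}\label{e:K}
K=O(\log^{4k}\Gamma).
\end{equation}
By Lemma~\ref{l:facts}(c,d), there is a known $\tau\in(0,1)$, with $\ln(1/\tau)=O(N\log N+\log\Gamma)$, such that every target is the sign of some $p\in\cP_k$ with
\begin{equation}\label{e:nondeg}
\|p\|=1\qquad\text{and}\qquad\mu(|p|<\tau)\le\frac1{4\Gamma}.
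\end{equation}
The remaining parameters affect only the running time and the sample size:
\[
\Lambda=100N,\quad M=4KN,\quad\alpha=\frac1{800K\Gamma M^2N^2},\quad
b=2\ln\frac{3000\cdot9^k\,\Gamma N}{\delta\tau^4},\quad\lambda=\frac{20\Gamma N}{\delta}e^{-b}.
\]
Finally, let $J=\Lambda^2b$ and $T=c_k\alpha^{-2}JN^2$, where $c_k$ is a large enough constant. The functions on $X$ that our algorithms construct will all have size at most $T$. Below, ``polynomial'' means $\poly(d^k,\Gamma,\log(1/\delta))$.

\section{Random Sections}

In this section we define the correlated batches of unlabeled points and prove the two properties that we need from them.

\begin{definition}
Let $W$ be a random $d\times m$ matrix. In the Gaussian case its entries are independent Gaussians of mean zero and variance $1/m$. On the hypercube its rows are independent, and each is a uniformly random standard basis vector with a random sign. Let $y_1,\dots,y_s$ be independent and uniform in $\{\pm1\}^m$, independently of $W$. A {\em random section} is the sequence $S=(x_1,\dots,x_s)$ with $x_i=Wy_i$.

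Given a function $Z\ge0$ on $X$, the point $x_i$ is {\em crowded} for $Z$ if
\[
\sum_{j\ne i}Z(x_j)>Cs+Z(x_i).
\]
\end{definition}

\begin{theorem}\label{t:section}
(a) The vectors $\phi(x_1),\dots,\phi(x_s)$ span a space of dimension at most $R$.

(b) If $Z\ge0$ and $\E_\mu Z\le2$, then $\E\big[Z(x_1)\one\{x_1\text{ is crowded for }Z\}\big]\le1/200$.
\end{theorem}

\begin{proof}
(a) For fixed $W$, each coordinate of $\phi(Wy)$ is a polynomial of degree at most $2k$ in $y$. There are at most $R$ monomials of degree at most $2k$ in $m$ variables.

(b) Given $y_1,\dots,y_s$, each $x_i$ has law $\mu$, and $x_1,x_i$ are $\gamma_i$-correlated with $\gamma_i=y_1\cdot y_i/m$. For $i\ge2$, the number $\gamma_i$ is an average of $m$ independent signs. Put $t=s^6$ and $Z'=\min\{Z,t^2\}$. We divide the crowded event into three cases.

First, suppose that $Z(x_1)\le t$ and $Z(x_i)>t^2$ for some $i$. By Markov's inequality this case contributes at most $t\cdot s\cdot2/t^2=2s^{-5}$.

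Second, suppose that $Z(x_1)\le t$ and $Z(x_i)\le t^2$ for all $i$. Then $\sum_{i\ge2}Z'(x_i)>Cs$, so this case contributes at most $\E[Z'(x_1)Z'(x_2)]/C$. Since $\E_\mu(Z')^{1+|\gamma|}\le2t^{2|\gamma|}$, Lemma~\ref{l:facts}(a) gives
\[
\E[Z'(x_1)Z'(x_2)]\le4\,\E\,t^{4|\gamma_2|}\le8\exp\Big(\frac{8\ln^2t}{m}\Big)\le8e<22 .
\]

Third, suppose that $Z(x_1)>t$. Then $Z(x_i)>Z(x_1)/s$ for some $i\ge2$. Fix such an index. The event $|\gamma_i|>1/3$ is independent of $x_1$, so it contributes at most $2\cdot2e^{-m/18}\le4s^{-16}$. When $|\gamma_i|\le1/3$, we use
\[
Z(x_1)\le t^{-1/2}Z(x_1)^{3/2}\le t^{-1/2}s^{3/4}Z(x_1)^{3/4}Z(x_i)^{3/4}.
\]
By Lemma~\ref{l:facts}(a), the conditional expectation of $Z(x_1)^{3/4}Z(x_i)^{3/4}$ is at most
\[
\|Z^{3/4}\|_{L^{4/3}(\mu)}^2=(\E_\mu Z)^{3/2}<3.
\]
Summing over $i$, the third case contributes at most $4s^{-15}+3s^{-5/4}$.

As $s\ge10^4$, the total is at most $22/C+4/s<1/200$.
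\end{proof}

The learner generates a {\em reference sample} of polynomially many independent sections. We write $\hE$ for the average over all of its points. Each point is counted with multiplicity and is regarded as a member of its own section.

\begin{definition}
A reference sample is {\em good} if the following hold.
\begin{enumerate}
\item[(G1)] $|\hE\one_A-\mu(A)|\le\alpha$ for every set $A$ of size at most $T$.
\item[(G2)] $\hE\big[Z\,\one\{Z\le\Gamma\Lambda\}\,\one\{\text{crowded for }Z\}\big]\le1/100$ for every $Z\ge0$ of size at most $T$ with $\hE Z\le1$.
\item[(G3)] $\hE|\phi|^2\le10N/\delta$.
\end{enumerate}
A clean sample is {\em good} if the empirical frequency of every set of size at most $T$ is within $\alpha$ of its probability under $D$.
\end{definition}

The next lemma follows from Theorem~\ref{t:section}(b) by uniform convergence. Its proof is in Appendix~\ref{a:good}.

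\begin{lemma}\label{l:good}
With polynomially many sections and polynomially many labeled examples, both samples are good with probability at least $1-\delta$.
\end{lemma}

\section{Rescaling}

In this section we fix a function $\rho:X\to[0,\Gamma]$ with $\hE\rho=1$. It defines a probability measure $\nu(F)=\hE[\rho F]$ on the reference sample, which plays the role of the localized distribution. We look for a scaling function $v:X\to(0,1]$ such that $vp$ is not dominated by a set of small $\nu$-measure, whatever the target $p$ may be.

Given $v$, define a positive definite form on $\cP_{2k}$ for each section $S$, and one for the whole sample:
\[
Q_S(g)=\frac1s\sum_{x\in S}\rho(x)v(x)^4g(x)^2+\lambda\|g\|^2,\qquad
Q(g)=\nu(v^4g^2)+\lambda\|g\|^2 .
\]
The {\em local leverage} of a point $x$ of the section $S$, and the {\em global leverage} of any $x\in X$, are
\begin{align*}
\ell(x)&=v(x)^4\phi(x)^\top Q_S^{-1}\phi(x)=\max_{g\ne0}\frac{v(x)^4g(x)^2}{Q_S(g)},\\
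L(x)&=v(x)^4\phi(x)^\top Q^{-1}\phi(x)=\max_{g\ne0}\frac{v(x)^4g(x)^2}{Q(g)}.
\end{align*}
Let $H$ be the set of reference points with $\ell\ge K_1$.

We would like to halve $v$ on $H$. But $H$ is defined only on the reference sample, and $v$ must be a function of small size on all of $X$. Algorithm~\ref{alg:rescale} therefore halves $v$ on an explicit set that has a constant fraction of its mass in $H$.

\begin{algorithm}[ht]
{\bf Input}: the reference sample and $\rho$.\qquad{\bf Output}: a function $v:X\to(0,1]$.

\smallskip
Start with $v\equiv1$, and repeat the following with $Q$, $L$ and $H$ computed from the current $v$.
\begin{enumerate}
\item Let $A=\{L>\Lambda\}$. If $\nu(L\one_A)>1/8$, halve $v$ on $A$.
\item Otherwise, look for $g\in\cP_{2k}$ with $Q(g)=1$ and $\nu(v^4g^2\one_H)>1/3$. If there is one, put $V=v^4g^2$ and find a set of the form $A=\{t\le V<2t,\ V\le\Lambda\}$, with $t=2^j/12$ and $j\ge0$, such that
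\begin{equation}\label{e:level}
\nu(A\cap H)\ge\nu(A)/32\qquad\text{and}\qquad\nu(A)\ge1/(16\Lambda^2).
\end{equation}
Halve $v$ on $A$.
\item If neither step applies, return $v$.
\end{enumerate}
\caption{Rescaling}\label{alg:rescale}
\end{algorithm}

The search for $g$ in Step 2 is a test of positive semidefiniteness, so it can be done by Gaussian elimination.

\begin{theorem}\label{t:rescale}
Assume that the reference sample is good and that $\rho$ has size at most $T/2$. Then Algorithm~\ref{alg:rescale} stops after at most $J$ updates and returns a function $v$ of size $O(JN^2)$. For every $p\in\cP_k$ satisfying (\ref{e:nondeg}), some positive multiple $f$ of $vp$ satisfies
\begin{equation}\label{e:spread}
\nu(f^4)\le1\qquad\text{and}\qquad\nu\big(f^4\one\{f^4<K\}\big)\ge1/2 .
\end{equation}
\end{theorem}

\begin{proof}
When $Q(g)=1$ and $V=v^4g^2$, we write $z(A)=\nu(V\one_A)$. This is a measure of total mass at most $1$. Also $V\le L$. Hence, whenever Step 1 does not apply,
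\begin{equation}\label{e:top}
z(V>\Lambda)\le1/8 .
\end{equation}

{\em The set in Step 2 exists.} We have $z(H)>1/3$ and $z(V<1/12)\le1/12$. By (\ref{e:top}), the part of $H$ where $1/12\le V\le\Lambda$ has $z$-mass at least $1/8$. The candidate sets partition the region $\{1/12\le V\le\Lambda\}$, and at most $\Lambda$ of them are nonempty. So one of them has
\[
z(A\cap H)-z(A)/16\ge1/(16\Lambda).
\]
On this set $t\le V<2t$, and therefore
\[
\nu(A\cap H)\ge\frac{z(A\cap H)}{2t}\ge\frac{z(A)}{32t}\ge\frac{\nu(A)}{32},
\qquad\nu(A)\ge\frac{z(A)}{\Lambda}\ge\frac1{16\Lambda^2}.
\]

{\em The updates have small total mass.} Let $\Phi_1=\ln\det(Q/\lambda)$, and let $\Phi_2$ be the average of $\ln\det(Q_S/\lambda)$ over the sections. Both are nonnegative and never increase. By (G3),
\[
1+\Gamma\,\hE|\phi|^2/\lambda\le1+e^b/2\le e^b,
\]
so $\Phi_1\le Nb$ initially. By Theorem~\ref{t:section}(a), the matrix $Q_S-\lambda I$ has rank at most $R$. Thus
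\[
\ln\det(Q_S/\lambda)\le R\ln\Big(1+\frac{\Gamma}{\lambda s}\sum_{x\in S}|\phi(x)|^2\Big),
\]
and Jensen's inequality gives $\Phi_2\le Rb$ initially.

Halving $v$ on $A$ removes $15/16$ of the contribution of $A$ to each form. By concavity, $\ln\det(Q-Q')\le\ln\det Q-\mathrm{tr}(Q^{-1}Q')$. So an update lowers $\Phi_1$ by at least $\frac{15}{16}\nu(L\one_A)$, and lowers $\Phi_2$ by at least $\frac{15}{16}\nu(\ell\one_A)$.

An update in Step 1 therefore lowers $\Phi_1$ by at least $\max\{1/9,\ 90N\nu(A)\}$. There are at most $9Nb$ such updates, and their values of $\nu(A)$ sum to at most $b/90$. By (\ref{e:level}), an update in Step 2 lowers $\Phi_2$ by at least $\frac{15}{16}K_1\nu(A)/32\ge90R\nu(A)$. The values of $\nu(A)$ for these updates also sum to at most $b/90$, so there are at most $16\Lambda^2b/90$ of them. In total there are at most $J$ updates, and each adds $O(N^2)$ gates to the program for $v$.

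At termination, $\nu(\ln v^{-4})\le(\ln16)\,b/45\le b/16$. By Markov's inequality,
\begin{equation}\label{e:vlarge}
\nu(v^4<e^{-b/2})\le1/8 .
\end{equation}

{\em Large values carry little energy.} Consider the final $v$ and any $g$ with $Q(g)=1$. Put $V=v^4g^2$ and $Z=\rho V$. Then $Z$ has size at most $T$, and it satisfies $\hE Z\le1$ and $Z\le\Gamma V$. Suppose that $x\in S$ is not crowded for $Z$. Since $\lambda\|g\|^2\le1$,
\[
Q_S(g)\le C+\frac{2Z(x)}s+1\le2C+\frac{2\Gamma V(x)}s .
\]
If in addition $V(x)\ge K$, then
\[
\ell(x)\ge\frac{V(x)}{Q_S(g)}\ge\min\Big\{\frac{V(x)}{4C},\frac s{4\Gamma}\Big\}\ge K_1,
\]
so $x\in H$. Consequently every reference point with $V\ge K$ has $V>\Lambda$, or lies in $H$, or is crowded and has $Z\le\Gamma\Lambda$. We bound these three parts by (\ref{e:top}), the stopping rule and (G2), respectively:
\begin{equation}\label{e:tail}
z(V\ge K)\le\frac18+\frac13+\frac1{100}<0.47 .
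\end{equation}

{\em The term $\lambda\|g\|^2$ is negligible for the target.} Let $p$ satisfy (\ref{e:nondeg}). By (G1),
\[
\nu(|p|<\tau)\le\Gamma\Big(\frac1{4\Gamma}+\alpha\Big)\le\frac12.
\]
Together with (\ref{e:vlarge}), this gives $Q(p^2)\ge\nu(v^4p^4)\ge\frac38\tau^4e^{-b/2}$. On the other hand, by Lemma~\ref{l:facts}(b) and the choice of $b$,
\[
\lambda\|p^2\|^2\le9^k\lambda=\frac{\tau^4e^{-b/2}}{150}\le\frac{Q(p^2)}{50}.
\]
Take $g=p^2/Q(p^2)^{1/2}$ and $f=vp/Q(p^2)^{1/4}$, so that $V=f^4$. Then $0.98\le\nu(f^4)\le1$, and (\ref{e:spread}) follows from (\ref{e:tail}).
\end{proof}

The number $b$ of scales can be polynomial in the dimension, but it cancels in (\ref{e:vlarge}) and does not enter $K$. This is why the lack of anti-concentration on the hypercube costs only running time.

\section{Learning with Nasty Noise}

We now turn to the learning algorithm. Give each example of the corrupted sample the class $+$ or $-$ according to its label, and give each reference point the class $0$. Let $\chi_c$ be the indicator of class $c$. Let $P$ be the sum of the empirical distributions of the two samples. Thus $P$ has total mass $2$, and $P(\chi_0F)=\hE F$.

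The algorithm maintains a predictor $\pi_c:X\to[0,1]$ for each $\chi_c$. The three predictors need not sum to one. The {\em residual} of a function $F$ on $X$ is
\[
e_c(F)=P\big((\chi_c-\pi_c)F\big).
\]
We say that $F$ is {\em violated} if $|e_c(\one_A)|\ge2\alpha$ for some class $c$ and some set $A$ of the form $\{F>\theta\}$ or $\{F<-\theta\}$ with $\theta\ge0$. This can be checked by sorting the values of $F$ on the samples. If $F$ is not violated, then integrating over $\theta$ shows that, for every $c$,
\begin{equation}\label{e:resid}
|e_c(F)|\le4\alpha\sup|F| .
\end{equation}
To {\em correct} a violation, we add $\alpha\,\sign(e_c(\one_A))\one_A$ to $\pi_c$ and clip the result to $[0,1]$.

\begin{algorithm}[ht]
{\bf Input}: a labeled sample and $\eta,\zeta,\delta$.\qquad{\bf Output}: a classifier $h:X\to\{+1,-1,\perp\}$.

\smallskip
Generate a reference sample, and abort if (G3) fails. Start with $\pi_+=\pi_-=\pi_0=0$, and repeat the following round.
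\begin{enumerate}
\item Let $B=\{\pi_0<\zeta/4\}$ and $\psi=\min\{\pi_+,\pi_-\}\one_{X\setminus B}$. For each class $c$ let $w_c=\psi/\pi_c$, with $w_c=0$ where $\psi=0$. Let $h=\perp$ on $B$. Outside $B$, let $h=+1$ if $\pi_+>\pi_-$ and $h=-1$ otherwise.
\item If one of $\one_B$, $\one\{h=+1\}$, $\one\{h=-1\}$, $w_0$ is violated, correct the violation and begin a new round.
\item Let $a=\hE w_0$. If $a\le400K\eta$, return $h$.
\item Run Algorithm~\ref{alg:rescale} with $\rho=w_0/a$ to get $v$, and let $\nu(F)=\hE[\rho F]$. Find a basis of $\cP_k$ consisting of polynomials $q_1,\dots,q_r$ that are orthonormal for the form $q\mapsto\nu(v^2q^2)$, together with a basis of the kernel of this form. Put $F_i=vq_i$. Let $G$ be the set of points at which the kernel polynomials vanish and $\sum_iF_i^2\le M$.
\item Check the functions $w_c\one_GF_{i_1}\cdots F_{i_j}$ for all classes $c$, all $j\in\{1,2,4\}$ and all indices. If one is violated, correct the violation and begin a new round. Otherwise abort.
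\end{enumerate}
\caption{Learning a polynomial separator}\label{alg:learn}
\end{algorithm}

The function $\psi$ is large where the predictor is unsure of the label. It takes the place of the band around the current hypothesis in margin-based learning.

\begin{theorem}\label{t:main}
Let $D$ be any distribution on $X$, and let the target be any polynomial separator of degree at most $k$. Algorithm~\ref{alg:learn} uses $\poly(d^k,1/\eta,1/\zeta,\log(1/\delta))$ examples and time. With probability at least $1-\delta$, the following hold.
\begin{enumerate}
\item[(a)] Whatever the labeled sample is, any returned classifier satisfies $\mu(h=\perp)\le\zeta$.
\item[(b)] If the labeled sample is $\eta$-corrupted, then the algorithm returns a classifier, and
\[
\Pr_{x\sim D}\big[h(x)=-\sign(p(x))\big]=O\Big(\eta\log^{4k}\frac1{\eta\zeta}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Note first that $w_+,w_-\le1$ and $w_0\le4/\zeta$, and that $\pi_cw_c=\psi$ for all three classes. In Step 4 we have $a>4\eta$, so $\rho\le4/(\zeta a)\le\Gamma$, as Algorithm~\ref{alg:rescale} requires.

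{\em Running time.} The quantity $\sum_cP((\chi_c-\pi_c)^2)$ starts at $2$. Before clipping, a correction changes it by
\[
-2\alpha|e_c(\one_A)|+\alpha^2P(A)\le-2\alpha^2,
\]
and clipping cannot increase it. So there are at most $\alpha^{-2}$ corrections. The bound $J$ on the number of updates in Algorithm~\ref{alg:rescale} used only (G3), so every round takes polynomial time. Each round adds $O(JN^2)$ gates to a joint program for the three predictors. Hence $\rho$, $B$ and $h$ always have size at most $T/2$, if $c_k$ is large enough.

By Lemma~\ref{l:good}, we may assume from now on that the reference sample and the clean sample are good.

{\em Abstention.} When $h$ is returned, $\one_B$ is not violated. Therefore
\[
\hE\one_B=P(\chi_0\one_B)\le P(\pi_0\one_B)+2\alpha\le\zeta/2+2\alpha .
\]
By (G1), $\mu(B)\le\zeta/2+3\alpha\le\zeta$. This proves (a).

{\em Error.} We have $\pi_+=\psi$ where $h=-1$, and $\pi_-=\psi$ where $h=+1$. So, when $h$ is returned, the fraction of the labeled sample that it misclassifies is
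\[
P(\chi_+\one\{h=-1\})+P(\chi_-\one\{h=+1\})\le P(\psi)+4\alpha .
\]
By (\ref{e:resid}), $P(\psi)=a-e_0(w_0)\le400K\eta+16\alpha/\zeta$. Passing to the clean sample adds at most $\eta$, and passing from there to $D$ adds at most $\alpha$. The result is $O(K\eta)$, which is the claimed bound by (\ref{e:K}).

{\em The algorithm does not abort.} Suppose that the sample is $\eta$-corrupted and that no function in Step 5 is violated. Choose $p$ satisfying (\ref{e:nondeg}), and let $f$ be the multiple of $vp$ given by Theorem~\ref{t:rescale}. Define three measures by
\[
\nu_c(F)=\frac1aP(\chi_cw_c\one_GF)=\frac1a\Big(P(\psi\one_GF)+e_c(w_c\one_GF)\Big).
\]
The measure $\nu_0$ is the restriction of $\nu$ to $G$. The first term on the right does not depend on $c$.

On $G$ we can write $f=\sum_i\beta_iF_i$, where $\sum_i\beta_i^2=\nu(f^2)\le1$. For $j\le4$, the function $f^j$ is therefore a combination of products $F_{i_1}\cdots F_{i_j}$ whose coefficients have absolute sum at most $N^2$. Each product is at most $M^2$ in absolute value on $G$. By (\ref{e:resid}), for any classes $c,c'$ and any $j\in\{1,2,4\}$,
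\begin{equation}\label{e:match}
|\nu_c(f^j)-\nu_{c'}(f^j)|\le\frac2a\cdot N^2\cdot4\alpha\cdot\frac{4M^2}{\zeta}\le8\alpha\Gamma M^2N^2=\frac1{100K}.
\end{equation}

The kernel polynomials vanish $\nu$-almost everywhere, and $\nu(\sum_iF_i^2)\le N$. Hence $\nu(X\setminus G)\le N/M=1/(4K)$. By (\ref{e:spread}), $\nu_0(f^4\one\{f^4<K\})\ge1/4$, which implies $\nu_0(f^2)\ge1/(4\sqrt K)$. Also $\nu_0(f^4)\le1$. Using (\ref{e:match}), we transfer these bounds to the labeled classes $c\in\{+,-\}$:
\[
\nu_c(f^2)\ge\frac1{5\sqrt K},\qquad\nu_c(f^4)\le2 .
\]
H\"older's inequality now gives
\[
\nu_c(|f|)\ge\frac{\nu_c(f^2)^{3/2}}{\nu_c(f^4)^{1/2}}\ge\frac{K^{-3/4}}{16}.
\]

An example of class $c$ with $cf<0$ must be corrupted. Since $w_c\le1$, we have $\nu_c(cf<0)\le\eta/a\le1/(400K)$. By H\"older's inequality again,
\[
\nu_c\big(|f|\one\{cf<0\}\big)\le2^{1/4}(400K)^{-3/4}\le\frac{K^{-3/4}}{75}.
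\]
It follows that
\[
c\,\nu_c(f)\ge\Big(\frac1{16}-\frac2{75}\Big)K^{-3/4}\ge\frac{K^{-3/4}}{30}.
\]
So $\nu_+(f)-\nu_-(f)\ge K^{-3/4}/15$, which contradicts (\ref{e:match}) for $j=1$.
\end{proof}

\section{More Distributions}\label{s:more}

To obtain a classifier that never abstains, it is enough that sets of small $\mu$-measure have small probability under $D$. Call $D$ {\em $\sigma$-smooth} if $D(A)\le\sigma\mu(A)$ for every measurable set $A$. For example, $\mu$ conditioned on any event of probability at least $1/\sigma$ is $\sigma$-smooth.

\begin{theorem}\label{t:smooth}
Under any unknown $\sigma$-smooth distribution, polynomial separators of degree $k$ can be learned from an $\eta$-corrupted sample to error $O(\eta\log^{4k}(\sigma/\eta))$, with probability $1-\delta$, in time $\poly(d^k,\sigma/\eta,\log(1/\delta))$. In particular, the error is $O(\eta\log^{4k}(1/\eta))$ under the standard Gaussian and under the uniform distribution on the hypercube.
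\end{theorem}

\begin{proof}
Apply Theorem~\ref{t:main} with $\zeta=\eta/\sigma$, and predict $+1$ in place of $\perp$. This adds at most $\sigma\zeta=\eta$ to the error.
\end{proof}

The reference measure can also be changed.

\begin{theorem}\label{t:image}
Let $\Psi:\reals^{d'}\to\reals^d$ be a known polynomial map of fixed degree $r$. Let $\mu$ be the image of the standard Gaussian under $\Psi$, and assume that $\mu$ has a density. Then Theorems~\ref{t:main} and~\ref{t:smooth} hold for $\mu$, with the exponent $4kr$ in place of $4k$ and with $(d+d')^{kr}$ in place of $d^k$.
\end{theorem}

\begin{proof}
Since $\mu$ has a density, $\|\cdot\|$ is a norm on $\cP_{2k}$. An orthonormal basis can be computed from Gaussian moments. Define a section as the image under $\Psi$ of a Gaussian section in $\reals^{d'}$. Theorem~\ref{t:section}(a) then holds with $R=(m+1)^{2kr}$, and part (b) follows by applying the Gaussian case to $Z\circ\Psi$. Lemma~\ref{l:facts}(b,c) applies to $p\circ\Psi$, which has degree at most $kr$, and we adjust $\tau$ and $b$ accordingly. The proofs use no other property of $\mu$.
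\end{proof}

With $r=2$, this covers products of exponential or Laplace distributions and their images under known invertible affine maps.

\section{Lower Bounds}

The next theorem shows that no choice of scaling function can make $K$ a constant in Theorem~\ref{t:rescale}, and that the exponent of the logarithm must grow linearly with the degree. It limits the rescaling method. It is not a lower bound for all learning algorithms.

\begin{theorem}\label{t:lower}
Let $k<j\le d$ and $\Gamma=2^j$. There is a $\Gamma$-smooth distribution $\nu$ on $\{\pm1\}^d$ with the following property. For every $v>0$ there is a $p\in\cP_k$, with $\binom jk^{-1}\le p\le2$ everywhere, such that no multiple $f$ of $vp$ satisfies (\ref{e:spread}) unless $K\ge\frac38\binom jk=\Omega(\log^k\Gamma)$.
\end{theorem}

\begin{proof}
Let $n=\binom jk$. Let $\nu$ be uniform on the points that have exactly $k$ entries equal to $+1$ among the first $j$. Its density is $2^j/n\le\Gamma$. Its support splits into $n$ pieces of equal mass, indexed by the $k$-subsets $I$ of $\{1,\dots,j\}$. On the support, $q_I=\prod_{i\in I}(1+x_i)/2$ is the indicator of piece $I$.

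Choose $I$ to maximize $\nu(v^4q_I)$, and put $p=q_I+1/n$. If $f=\beta vp$ and $\nu(f^4)\le1$, then $\beta^4\nu(v^4q_I)\le1$, and so $\beta^4\nu(v^4)\le n$. The other pieces therefore contribute at most $n^{-3}\le1/8$ to $\nu(f^4)$. Piece $I$ contributes at most $K/n$ to $\nu(f^4\one\{f^4<K\})$. Thus (\ref{e:spread}) requires $K/n\ge3/8$.
\end{proof}

\section{The Agnostic Case}\label{s:agnostic}

Now let the examples be drawn independently from an arbitrary distribution on $X\times\{\pm1\}$. Let $\opt$ be the infimum of the error rates of polynomial separators of degree at most $k$. The learner does not know $\opt$.

\begin{theorem}\label{t:agnostic}
Let $\epsilon\in(0,1/2)$. Each of the following can be done with probability $1-\delta$ in time $\poly(d^k,\sigma/\epsilon,\log(1/\delta))$, where $\sigma=1$ in part (b).
\begin{enumerate}
\item[(a)] If the marginal on $X$ is $\sigma$-smooth, find a classifier with error $O(\opt\log^{4k}(\sigma/\opt))+\epsilon$.
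\item[(b)] For an arbitrary marginal, either reject or find a classifier with error $O(\opt\log^{4k}(1/\epsilon))+\epsilon$. If the marginal is $\mu$, do not reject.
\end{enumerate}
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:learn} for each $\eta\in\{1/4,1/8,\dots,\eta_0\}$, dividing the failure probability among the runs. Use $\zeta=\eta/\sigma$ in part (a) and $\zeta=\epsilon/8$ in part (b). Choose $\eta_0\ge1/\poly(\sigma/\epsilon)$ so that the error bound for $\eta=\eta_0$, from Theorem~\ref{t:smooth} or Theorem~\ref{t:main} respectively, is at most $\epsilon/4$. Discard the runs that abort.

On a fresh sample, estimate to within $\epsilon/8$ the abstention rate of each returned classifier, and its error when $\perp$ is replaced by $+1$. In part (b), reject if some estimated abstention rate exceeds $\epsilon/4$. Otherwise output the classifier with the least estimated error, or a constant classifier if no run returned one.

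If the marginal is $\mu$, Theorem~\ref{t:main}(a) shows that we do not reject. The error bounds are trivial if $\opt>1/16$. Otherwise, let $\eta$ be the smallest value in the list with $\eta\ge4\,\opt$. Then $\eta=\eta_0$ or $\eta\le8\,\opt$. Some polynomial separator has error at most $\eta/2$, and by Hoeffding's inequality the sample is $\eta$-corrupted with respect to it with high probability. So Theorem~\ref{t:smooth} or Theorem~\ref{t:main} applies to this run. Selecting a classifier adds at most $\epsilon/4$ to the error. In part (b), replacing the abstentions adds at most a further $3\epsilon/8$.
\end{proof}

\section{Discussion and Open Questions}

Our error bound exceeds the information-theoretic limit by a factor of $O(\log^{4k}(1/\eta))$. We do not know whether error $O(\eta)$ can be reached in polynomial time, for $k\ge2$ under the Gaussian or for any $k$ on the hypercube. By Theorem~\ref{t:lower}, a better choice of $v$ in (\ref{e:spread}) would not be enough. Our classifier is not itself a polynomial separator, and proper learning with the same error is also open.

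We have not handled general log-concave distributions without abstention. The missing ingredient is an analogue of Theorem~\ref{t:section}: many nearly pairwise independent samples on which low-degree polynomials span a space of small dimension. It would be interesting to know which distributions have such sections.

\appendix

\section{Additional Related Work}\label{a:related}

\noindent{\bf Agnostic and testable learning}~
Polynomial regression (Kalai et al., 2008) reaches error $\opt+\epsilon$, in time whose exponent grows with $1/\epsilon$. Slot, Tiegel and Wiedmer (2024) proved a testable guarantee of this type for polynomial separators under the Gaussian. Under general log-concave distributions, Zheng (2026) obtained a constant-factor approximation for affine halfspaces, and Diakonikolas, Kane and Ma (2026) treated functions of a few halfspaces. Those concepts depend on a low-dimensional projection of the input, whereas a polynomial separator need not.

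\smallskip
\noindent{\bf Rescaling}~
Algorithm~\ref{alg:rescale} descends from the transform of Forster (2002), its use in learning by Diakonikolas, Kane and Tzamos (2021), and the outlier removal of Dunagan and Vempala (2004). Leverage scores and determinant potentials are standard in that line of work. Applied to polynomial features, those methods lose a factor polynomial in $N$. The new step here is to measure leverage inside random sections, which replaces $N$ by $R$. The random signed partition of coordinates that defines our Boolean sections was used by Peres (2004) to bound noise sensitivity.

\smallskip
\noindent{\bf Boosting and abstention}~
The correction loop in Algorithm~\ref{alg:learn} is the standard squared-error argument from regularity and multicalibration (Trevisan, Tulsiani and Vadhan, 2009; H\'ebert-Johnson et al., 2018). Guarantees that measure abstention under one distribution and error under another were introduced by Goldwasser et al.\ (2020). Goel et al.\ (2024) obtained efficient algorithms of that kind by filtering with polynomials against a reference distribution.

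\section{Proof of Lemma~\ref{l:good}}\label{a:good}

We use two published results. The first is due to Goldberg and Jerrum (1995): if the sets in a class are specified by $n$ real parameters, and membership is decided with $t$ arithmetic operations and comparisons, then the class has VC dimension $O(nt)$. The second is due to Vapnik and Chervonenkis (1971): for a class of VC dimension $n$, with probability $1-\delta$, the empirical frequencies in $\poly(n,1/\xi,\log(1/\delta))$ independent draws are all within $\xi$ of the true probabilities.

Apart from the values of their constants, there are at most $t^{O(t)}$ programs with $t$ gates and at most $t$ inputs. So the sets that they compute form a class of VC dimension $O(t^2)$. The claim about the clean sample follows immediately.

For the reference sample, regard each section as a single draw from a distribution on $X^s$. Let $U=Cs+\Gamma\Lambda+1$ and $\xi=\min\{\alpha,1/(200U)\}$. Take enough sections that, with probability $1-\delta/3$, all subsets of $X^s$ of size $O(sT)$ have empirical frequency within $\xi$ of their probability. By integrating over level sets, every function of a section that has size $O(sT)$ and values in $[0,U']$ then has empirical mean within $U'\xi$ of its expectation.

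Applying this to $\frac1s\sum_i\one_A(x_i)$ gives (G1).

For (G2), let $Z\ge0$ have size at most $T$ and satisfy $\hE Z\le1$. Put $\bar Z=\min\{Z,U\}$. Applying the bound to $\frac1s\sum_i\bar Z(x_i)$ gives $\E_\mu\bar Z\le2$. The points of a section are exchangeable. Hence, by Theorem~\ref{t:section}(b), the function
\[
\frac1s\sum_{i=1}^s\bar Z(x_i)\,\one\{x_i\text{ is crowded for }\bar Z\}
\]
has expectation at most $1/200$. It has size $O(sT)$ and values in $[0,U]$, so its empirical mean is at most $1/100$.

Now suppose that $Z(x_i)\le\Gamma\Lambda$ and that $x_i$ is crowded for $Z$. Then $\bar Z(x_i)=Z(x_i)$, and $x_i$ is also crowded for $\bar Z$. Indeed, either no value in the section was truncated, or some other point has $\bar Z=U>Cs+Z(x_i)$. This proves (G2).

Finally, $\E_\mu|\phi|^2=N$, so (G3) fails with probability at most $\delta/10$ by Markov's inequality. A union bound completes the proof. \qed

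\end{document}
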